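# Comparing HGIN and Dual Simulation by a Single Deletion Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual simulation is a polynomial-time filter for graph homomorphism. Guo et al. (KDD 2025) combine it with a graph neural network, HGIN, into a framework called HFrame. Their main theorem says that HGIN is more expressive than dual simulation. We give a short proof in which the network stores one bit per pattern vertex and executes one deletion rule. Both containment and strictness are read off this rule, without computation trees or injective encodings. The network also never rejects a true match of its pattern. In addition, we determine which vanilla networks are bounded by dual simulation, and derive a generalization bound for HFrame by counting signs of polynomials.

## 1 Introduction

A homomorphism maps a pattern $Q$ into a graph $G$, preserving labels and edges. Deciding whether one exists is NP-complete, so filters that quickly reject impossible matches are useful. One filter is *more expressive* than another if it rejects strictly more non-matches.

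Guo et al. [1] compare two filters: the algorithm DualSim [2] and their neural model HGIN. Their Theorem 4.2 states that HGIN is the more expressive, in the following sense. (1) Each input rejected by DualSim is rejected by some HGIN. (2) Some non-match accepted by DualSim is rejected by an HGIN.

Their proof, the only one we know, treats the two claims separately. For (1), it finds a path of $Q$ missing from $G$ and follows it through injective, monotonic layers. For (2), it compares two computation trees, assuming that one message function is sufficiently larger than the other. However, a missing path need not exist (Example 1). The argument also does not treat the normalization and threshold used in prediction.

This raises two questions. Can one elementary argument prove both claims? Can it do so with a network that keeps all true matches?

**Contribution.** We answer both positively.

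(1) We build an HGIN whose layers delete unsupported candidates, as DualSim does. At certain layers, it lets only the center vertex act as the pivot (Section 3).

(2) We prove the main theorem by three observations on this rule (Theorem 2). One network serves all graphs up to a given size, and the proof uses no outside result.

(3) We give short treatments of the companion results of [1] (Theorems 1, 4 and 5). The proof of Theorem 2 is independent of these.

**Related work.** We borrow from three lines of research.

*Consistency algorithms.* Dual simulation is arc consistency for the homomorphism problem. Strengthening arc consistency by fixing the value of one variable is the idea of peek arc consistency, due to Bodirsky and Chen [3]. Our rule does this at the layers where HGIN permits it.

*Expressive power of GNNs.* Storing one Boolean condition per coordinate is the method of Barceló et al. [4]. The closest construction to ours is D2Match [5], which updates a matrix of candidate pairs by aggregations that include minimum and maximum. Monotonic max-networks have been characterized by tree-like Datalog [6] and by existential-positive modal logic [7]. Detecting closed walks through a marked center goes back to You et al. [8]; see also [9]. We combine these ideas within the architecture of HGIN.

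*Generalization.* The bound in [1] follows the perturbation analysis of Garg et al. [10], with details omitted. We instead use the layerwise sign counting of Bartlett, Maiorov and Meir [11]. Related VC bounds for other GNNs appear in [12].

## 2 Preliminaries

**Graphs.** Graphs are finite and directed, with vertex and edge labels from a countably infinite set. We write $N_r^+(x)$ and $N_r^-(x)$ for the out- and in-neighbors of $x$ along edges labeled $r$, and $R_Q$ for the set of edge labels of $Q$.

An *input* is a tuple $(Q,u,G,v)$ with $u\in V_Q$ and $v\in V_G$. It is *positive* if some homomorphism $Q\to G$ sends the pivot $u$ to $v$. We call $u$ and $v$ the *centers* of their graphs.

**Dual simulation.** A set $Z\subseteq V_Q\times V_G$ of equally labeled pairs is a *dual simulation* if, for each $(q,x)\in Z$, each direction $s\in\{+,-\}$ and each label $r$,
$$\text{every } q'\in N_r^s(q)\text{ has some }y\in N_r^s(x)\text{ with }(q',y)\in Z.$$
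The union $S$ of all dual simulations is again one. DualSim computes $S$ by deleting violating pairs, and *rejects* if $(u,v)\notin S$. Stopping it early only makes it reject fewer inputs. A homomorphism is a dual simulation, so DualSim accepts all positive inputs.

**Example 1.** Let $Q$ consist of a vertex labeled $0$ pointing to three leaves labeled $1,2,3$. Let $G$ have three vertices labeled $1,2,3$ and, for each two of them, a vertex labeled $0$ pointing to both. All edges have the same label, and $u,v$ are the vertices labeled $1$.

Every walk from $u$, traversing edges in either direction, has an equally labeled copy from $v$. Yet $S=\emptyset$, since no vertex of $G$ points to all three labels. So paths do not witness rejection by DualSim.

**HGIN.** The initial embedding $h_x^0$ is a function of the label of $x$. Layer $k=1,\dots,m$ computes
$$\mu_x^{k,s}=\sum_r\sum_{i\in\{0,1\}}\mathsf{MSG}_i^{k,r}\big(\{h_y^{k-1}: y\in N_r^s(x),\ y\text{ has flag }i\}\big),$$
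$$h_x^k=\big(\mathsf{AGG}^k(\mu_x^{k,-},h_x^{k-1}),\ \mathsf{AGG}^k(\mu_x^{k,+},h_x^{k-1})\big).$$
Message functions take sets, and send the empty set to $0$. We call the two parts of $h_x^k$ its *$-$ half* and *$+$ half*.

Let $\mathcal L$ be the set of lengths of cycles of $Q$ through $u$. In $Q$, the center always has flag $1$. In $G$, the center has flag $1$ at layer $k$ exactly when $k\in\mathcal L$. All other flags are $0$. A *vanilla* HGIN sets every flag to $0$.

In [1] the computation is restricted to the $m$-hop neighborhoods of the centers. This does not change $h_u^m$ or $h_v^m$, so we use the whole graphs.

*Prediction.* Put $\bar h=|h|/\|h\|_2$, with coordinatewise absolute values and $\bar 0=0$. The network *rejects* if
$$\mathcal M=\|\max(0,\bar h_u^m-\bar h_v^m)\|_2^2>t.$$
Since $0\le\mathcal M\le1$, we fix any threshold $0\le t<1$.

*Remark.* As in the expressiveness proofs of [1], the depth, the dimension and the functions $\mathsf{MSG}$ and $\mathsf{AGG}$ may be chosen freely. The implementation in [1] is the *affine* instance, where $\mathsf{MSG}_i^{k,r}(A)=\sum_{h\in A}W_i^{k,r}h$ and $\mathsf{AGG}^k(\mu,h)=W_1h+\mu$. Our network keeps these matrix messages and uses a minimum in $\mathsf{AGG}$. The affine instance is treated in Appendix A1.

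**HFrame.** HFrame first runs DualSim. If DualSim accepts, HFrame runs HGIN on the pruned subgraph $G'\subseteq G$, which retains all matches.

## 3 A network for homomorphic mapping

Fix $Q$, $u$ and an integer $n\ge1$, and let $K=\max\{8,\,2n|V_Q|\}$. We define an HGIN $\mathcal N(Q,u,n)$ with $K+1$ layers. Let $H$ be the graph being processed, either $Q$ or $G$, and let $c$ be its center.

*Embeddings.* Let $s(k)$ be $+$ for odd $k$ and $-$ for even $k$. For $k\le K$, both halves of $h_x^k$ lie in $\{0,1\}^{V_Q}$. We use only the $s(k)$ half, and call it $z_x^k$. The bit $z_x^k[q]$ says that $x$ is still a candidate for $q$. Initially, both halves have a $1$ at $q$ exactly when $q$ and $x$ have the same label.

*Messages.* At layer $k\le K$, a message is an array indexed by $R_Q\times V_Q$. Along an edge labeled $r\in R_Q$, a vertex $y$ sends $z_y^{k-1}$ in row $r$ and zeros elsewhere. If $k\in\mathcal L$ and $y$ has flag $0$, the entry $[r,u]$ is *erased*, that is, set to $0$. Edges with other labels carry zero. Each message is thus a fixed $0/1$ matrix times $h_y^{k-1}$.

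*Aggregation.* For $k\le K$, put
$$\mathsf{AGG}^k(\mu,h_x^{k-1})[q]=\min\Big(\{z_x^{k-1}[q]\}\cup\{\mu[r,q']: r\in R_Q,\ q'\in N_r^{s(k)}(q)\}\Big).$$

*Output.* Layer $K+1$ ignores messages and writes $(1,\lambda z_x^K[u])$ in each half. Here $\lambda>0$ is chosen so that $\lambda^2/(1+\lambda^2)>t$.

**The deletion rule.** Let $Z_k=\{(q,x)\in V_Q\times V_H: z_x^k[q]=1\}$. An entry of $\mu$ is a nonnegative integer. It is positive exactly when some neighbor sends a $1$ there, whether or not duplicates are removed. Hence, for $1\le k\le K$:

> $(\ast)$ A pair $(q,x)$ is in $Z_k$ if and only if it is in $Z_{k-1}$ and, for every $r$, every $q'\in N_r^{s(k)}(q)$ has some $y\in N_r^{s(k)}(x)$ with $(q',y)\in Z_{k-1}$, where $y$ must be $c$ if $q'=u$ and $k\in\mathcal L$.

## 4 Theoretical analysis

We begin with expressive power and then turn to generalization.

### (1) Expressive power

**(a) DualSim vs. vanilla HGIN.** A vanilla network can reject more than DualSim only by losing true matches.

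**Theorem 1.** *A vanilla HGIN rejects only inputs rejected by DualSim if and only if it accepts all positive inputs.*

*Proof.* The forward implication holds because DualSim accepts all positive inputs.

Conversely, let $(u,v)\in S$. Form a pattern $P$ with vertex set $S$, giving $(q,x)$ the label of $q$. Draw an $r$-edge $(q,x)\to(q',y)$ whenever $q\to q'$ and $x\to y$ are $r$-edges. The second projection is a homomorphism, so the network accepts $(P,(u,v),G,v)$.

Since $S$ is a dual simulation, the first projection maps $N_r^s((q,x))$ onto $N_r^s(q)$. Messages depend only on sets of embeddings, so $h^k_{(q,x)}=h^k_q$ by induction on $k$. The network therefore accepts $(Q,u,G,v)$ too. ∎

*Remark.* Theorem 4.1 of [1] asserts this upper bound without the condition on positive inputs. Theorem 1 identifies exactly the networks for which it holds. The condition is not automatic (Appendix A2).

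**(b) DualSim vs. HGIN.** We now prove the main theorem [1, Theorem 4.2].

**Theorem 2.** *HGIN has strictly greater expressive power than DualSim. More precisely, on any input $(Q,u,G,v)$, the network $\mathcal N(Q,u,n)$*

1. *accepts if the input is positive;*
2. *rejects if DualSim rejects and $|V_G|\le n$;*
3. *rejects if $u$ lies on a directed triangle and $v$ lies on no closed directed walk of length $3$.*

*Some inputs of type 3 are accepted by DualSim.*

Taking $n=|V_G|$ in item 2 covers every input rejected by DualSim.

*Proof.* (1) *Homomorphisms survive.* Let $\varphi:Q\to H$ be a homomorphism with $\varphi(u)=c$. The pairs $(q,\varphi(q))$ lie in $Z_0$. They remain in every $Z_k$, since we can take $y=\varphi(q')$ in $(\ast)$.

Applied to the identity of $Q$, this shows that the output at $u$ is $(1,\lambda,1,\lambda)$. From now on let $H=G$. If $(u,v)\in Z_K$, the output at $v$ is the same, and $\mathcal M=0$. Otherwise it is $(1,0,1,0)$, and $\mathcal M=\lambda^2/(1+\lambda^2)>t$. So the network accepts exactly when $(u,v)\in Z_K$. In particular, it accepts positive inputs.

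(2) *Survivors lie in a dual simulation.* Suppose $(u,v)\in Z_K$ and $|V_G|\le n$. Fewer than $n|V_Q|\le K/2$ pairs are deleted in total, so $Z_{2j}=Z_{2j+1}=Z_{2j+2}$ for some $0\le j<K/2$. Layers $2j+1$ and $2j+2$ check the two directions, so $Z_{2j}$ is a dual simulation by $(\ast)$. It contains $(u,v)$, and hence DualSim accepts.

(3) *Triangles close.* Let $u\to a\to b\to u$ be a triangle, so that $3\in\mathcal L$. Suppose $(u,v)\in Z_K\subseteq Z_7$, and apply $(\ast)$ three times.

- Layer $7$ gives an edge $v\to x$ with $(a,x)\in Z_6\subseteq Z_5$.
- Layer $5$ gives an edge $x\to y$ with $(b,y)\in Z_4\subseteq Z_3$.
- Layer $3$, where only $v$ may stand for $u$, gives the edge $y\to v$.

Thus $v$ lies on a closed walk of length $3$.

Finally, let $Q$ and $G$ be the directed cycles of lengths $3$ and $6$, with all labels equal. This input is of type 3, and so is not positive. DualSim accepts it, because $V_Q\times V_G$ is a dual simulation. ∎

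*Remark.* If erasing is omitted, we may set all flags to $0$, and no pair of $S$ is ever deleted. By step (2), this vanilla network agrees with DualSim for $(Q,u)$ on all graphs with at most $n$ vertices.

**Corollary 3.** *HFrame can reject every input rejected by a vanilla HGIN that accepts all positive inputs. It can also reject a non-match that every vanilla HGIN accepts. In both cases it keeps all true matches of the pattern.*

*Proof.* The subgraph $G'$ retains all matches, and its dual simulations and closed walks are also those of $G$. So items 1–3 of Theorem 2 hold for HFrame with $\mathcal N(Q,u,|V_G|)$. The first claim now follows from Theorem 1.

For the second, take the two cycles above. By induction, a vanilla network gives all nine vertices the same embedding at each layer, so $\mathcal M=0$. ∎

**(c) DualSim vs. HGIN of finite dimension.** For a positive threshold, the network in Theorem 2 must depend on the pattern (cf. [1, Theorem 4.3]).

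**Theorem 4.** *If $t>0$, every HGIN of finite output dimension accepts some input rejected by DualSim.*

*Proof.* The normalized output of an isolated vertex depends only on its label, and lies in the unit ball. There are infinitely many labels, so two of them have outputs within distance $\sqrt t$. The corresponding one-vertex graphs give $\mathcal M\le t$ and $S=\emptyset$. ∎

### (2) Generalization bound

Consider HFrame with an affine HGIN of $m$ layers, dimension at most $d$, fixed initial features and weights $\theta$. Fix $N$ training inputs with edge labels in a nonempty finite set $R$. Let $\nu\ge2$ bound the total number of vertices in the two $m$-hop neighborhoods of each input. For maximum degree $\delta$, one may take $\nu=2(\delta+1)^m$.

As in [1], the loss $\ell_j(\theta)$ of input $j$ is $\mathcal M-\alpha$ if it is positive, and $\max\{0,\alpha-\mathcal M\}$ otherwise. The weight regularizer of [1] does not depend on the data and is not included. The empirical Rademacher complexity is
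$$\hat{\mathcal R}=\mathbb E_\sigma\sup_\theta\frac1N\sum_{j=1}^N\sigma_j\ell_j(\theta),$$
where the $\sigma_j$ are independent uniform signs.

**Theorem 5.** *For an absolute constant $C$, and with no restriction on the norms of the weights,*
$$\hat{\mathcal R}\le C\,m\,d\sqrt{\frac{|R|\log(m\nu d|R|)}{N}}.$$

The proof is in Appendix A3.

*Remark.* Theorem 4.4 of [1] has the form
$$\hat{\mathcal R}\le\frac8N+\frac{12}{\sqrt N}\sqrt{2|R|d^2\log T},\qquad T=16M\sqrt{Nd}\,\max\{B_xB_1,\mathcal RB_2\}.$$
Here $B_x,B_1,B_2$ are norm bounds, and the model constants $M$ and $\mathcal R$ are left unspecified. Theorem 5 gives this inequality with $\mathcal R=1/B_2$ and $M=(m\nu d|R|)^{C^2m^2}$, since then $T\ge M$. We do not claim it for the particular constants of [10].

## 5 Conclusion

The advantage of HGIN over dual simulation follows from one deletion rule. Homomorphisms survive the rule, its survivors lie in a dual simulation, and the marked center forces triangles to close. We leave open whether a purely affine HGIN can match DualSim while keeping all true matches.

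## Appendix

### A1. The affine instance

The two claims of [1, Theorem 4.2] do not require the network to accept anything. In that form they also hold for affine HGIN, though for a degenerate reason. This is why Theorem 2 includes item 1.

Suppose $u$ has a neighbor, and let $k=|E_Q|+1\notin\mathcal L$. Use $k+1$ layers, initial embedding $(1,0,1,0)$ and $W_1h=(h_1,0)$. Set all message matrices to zero except
$$W_1^{k,r}h=(0,\lambda h_1),\qquad W_0^{k+1,r}h=W_1^{k+1,r}h=(0,h_2+h_4).$$
In $G$, no vertex has flag $1$ at layer $k$, so $v$ outputs $(1,0,1,0)$. In $Q$, the pivot sends $\lambda$ to a neighbor, which returns it. So $u$ outputs $(1,a,1,b)$ with $\max\{a,b\}\ge\lambda$, and $\mathcal M\ge\lambda^2/(2+\lambda^2)>t$ for large $\lambda$. This network rejects every $(G,v)$, including the $6$-cycle when $Q$ is the $3$-cycle.

If $u$ is isolated, DualSim rejects only when $u$ and $v$ have different labels. Use one layer, zero messages and $W_1h=(h_1,h_2)$. Give the label of $u$ the feature $(1,0,1,0)$, and all other labels $(0,1,0,1)$. Different labels then give $\mathcal M=1$.

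### A2. The condition in Theorem 1

Let $Q$ have edges $u\to a_1\to b$ and $u\to a_2\to c$, where only $a_1$ and $a_2$ share a vertex label and all edge labels are equal. Obtain $G$ by merging $a_1$ and $a_2$ into $a$, and let $v$ be the image of $u$. This input is positive.

Start $c$ at $(2,2)$ and all other vertices at $(1,1)$. Take the two-layer vanilla affine network in which every matrix is $(0\ \ 1)$. After one layer, the $+$ halves at $a_1,a_2,a$ are $2,3,4$, and those at $u,v$ are $2$. Hence $h_u^2=(2,7)$ and $h_v^2=(2,6)$. At $t=0$ the input is rejected, with or without normalization, although all weights are nonnegative.

### A3. Proof of Theorem 5

We use three standard facts.

- **Warren's bound** (see [13]). For $J,D\ge1$, any $J$ real polynomials of degree at most $D$ in $p$ variables realize at most $(8eDJ)^p$ sign vectors in $\{-,0,+\}^J$.
- **VC bound** [14, Section 3]. A class of $\{0,1\}$-valued functions of VC dimension at most $V$ has empirical Rademacher complexity $O(\sqrt{V/N})$ on $N$ points, with an absolute constant.
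- **Contraction** [15, Lemma 26.9]. Applying a $1$-Lipschitz function to each coordinate of a set of vectors does not increase its Rademacher complexity. The function may depend on the coordinate.

DualSim does not depend on $\theta$. It either answers an input itself, giving a constant loss, or replaces $G$ by a fixed subgraph. Each loss is $1$-Lipschitz in $\mathcal M$, and $\mathcal M=\int_0^1\mathbf 1[\mathcal M>\tau]\,d\tau$. Apply contraction and move the supremum inside the integral. By the VC bound, it then suffices to show that for each $\tau$ the classifiers $\mathbf 1[\mathcal M>\tau]$ have VC dimension $O(m^2|R|d^2\log(m\nu d|R|))$.

There are $p\le3m|R|d^2$ weights. Fix $w$ inputs. We partition the weight space in $m+2$ stages, each splitting every current cell by signs of polynomials.

*Stages $k=1,\dots,m$.* Inductively, the embeddings $h^{k-1}$ are polynomials of degree at most $k-1$ on each cell. Split by the signs of $\|h_x^{k-1}-h_y^{k-1}\|_2^2$ for all vertices $x,y$ in the neighborhoods of the same input. This fixes which duplicates are removed. So $h^k$ is polynomial of degree at most $k$ on each new cell.

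*Stage $m+1$.* For each input write $a=h_u^m$, $b=h_v^m$, $A=\|a\|_2^2$ and $B=\|b\|_2^2$. Split by the signs of $A$, $B$, and all $a_ib_i$ and $a_i^2B-b_i^2A$. On a cell where $AB=0$, the value $\mathcal M$ is constant.

*Stage $m+2$.* On any other cell, the set $I=\{i:a_i^2B>b_i^2A\}$ is fixed, and
$$X=\sum_{i\in I}(a_i^2B+b_i^2A)-\tau AB,\qquad Y=2\sum_{i\in I}|a_ib_i|$$
are polynomials. Expanding the squares gives $AB(\mathcal M-\tau)=X-Y\sqrt{AB}$. So $\mathcal M>\tau$ exactly when $X>0$ and $X^2-Y^2AB>0$. Split by these two signs.

Each stage uses at most $w\nu^2d$ polynomials per cell, of degree at most $8m$. All $w$ predictions are constant on each final cell. If the inputs are shattered, Warren's bound therefore gives
$$2^w\le(64e\,m\nu^2d\,w)^{p(m+2)}.$$
Hence $w=O(pm\log(pm\nu d))=O(m^2|R|d^2\log(m\nu d|R|))$, as required. ∎
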